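\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\risk}{\mathrm{Risk}_g}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\round}{\mathrm{round}}
\newcommand{\qed}{\hfill$\Box$}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1$^o$.}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}
\title{The price of a sparse output in stochastic approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

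\begin{abstract}
Multistage stochastic approximation for sparse recovery returns two solutions: a dense one with a
small objective value, and its hard-thresholded version, which is close to the minimizer. We ask how
small the objective value of a \emph{sparse} solution can be made. Let the objective on $\bR^n$ have
an $s$-sparse minimizer, be $L$-smooth in the $\ell_1$-norm and grow quadratically with modulus
$\kappa$, and let its gradient be observed with noise of intensity $\varsigma$. We show that in high
dimension, for every $k\ge s$, the minimax suboptimality of $k$-sparse solutions after a large number
$N$ of oracle calls is, up to absolute constants,
\[
\frac{\varsigma^2s\ln n}{\kappa N}\Big(1+\frac{Ls}{\kappa k}\Big).
\]
The same holds for group sparsity and for low rank. The rate is attained by one additional stage of
Mirror Descent followed by unbiased rounding, whereas hard thresholding loses a further factor of
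order $s$. We also prove that statistical query algorithms face the same trade-off, up to logarithms,
in Gaussian linear regression.
\end{abstract}

\section{Introduction}
Our subject is the convex Stochastic Optimization problem
\begin{equation}\label{prob}
g_*=\min_{x\in X}\big\{g(x)=\bE\{G(x,\omega)\}\big\}
\end{equation}
whose minimizer $x_*\in\bR^n$ has at most $s\ll n$ nonzero entries. We work in the setting of
Juditsky, Kulunchakov and Tsyntseus \cite{JKT}: $g$ is $L$-smooth with respect to $\|\cdot\|_1$, it
satisfies $g(x)-g_*\ge\frac\kappa2\|x-x_*\|_2^2$, and the noise of the stochastic gradient has
intensity $\varsigma$ at $x_*$, measured in $\|\cdot\|_\infty$. The motivating example is sparse
linear regression with regressor covariance $\Sigma$. There $g(x)-g_*$ is the prediction error,
$\kappa$ is the least eigenvalue of $\Sigma$, and $L$ is its largest \emph{diagonal entry}. Nothing
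else is assumed about large eigenvalues, so the regressors may be strongly correlated.

After $N$ oracle calls, the algorithm SMD-SR of \cite{JKT} returns two points. The first, $\wh x_N$,
is an average of Stochastic Mirror Descent (SMD) iterates and is dense. For large $N$ its expected
suboptimality is at most of order
\[
\tau=\frac{\varsigma^2s\ln n}{\kappa N}.
\]
The second, $\wh y_N$, keeps the $s$ largest entries of $\wh x_N$. For this point only the distance
to $x_*$ is bounded in \cite{JKT}. Yet one often fits a sparse model in order to predict with few
variables, and then it is $g(\wh y_N)$ that matters. When $\nabla g(x_*)=0$, smoothness converts the
distance bound into $\bE\{g(\wh y_N)\}-g_*\lesssim(sL/\kappa)\tau$, which is quadratic in $s$ even
for $L/\kappa=2$. Is this loss real, and what is the best prediction risk of a solution with $k$
nonzero entries?

We have not found this question in the subsequent work. The same sparsification is used in
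\cite{IJLL,FJL}, and the composite algorithm of \cite{IBJP} has a prediction bound but no bound on
the sparsity of its output. Two other lines of research are close to it.

In sparsity-constrained optimization one competes with the best $s$-sparse point when the minimizer
of $g$ may be dense, and allows an output with $k\gg s$ entries. Sampling and greedy methods for
$\ell_1$-smooth objectives are studied in \cite{SSZ}. Under restricted strong convexity and restricted
\emph{Euclidean} smoothness, $k/s$ of the order of the condition number suffices \cite{AS}, and
suitable thresholding operators then match the accuracy of the Lasso \cite{LB}. Conditional hardness
of a smaller power of the condition number was proved recently in \cite{LMW}. These upper bounds do
not give the rate $\tau$ for $k$ close to $s$, and in our setting the restricted Euclidean smoothness
constant can be as large as $kL$. The obstruction we study is also of a different nature. Our
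minimizer is sparse, so without noise there is no trade-off at all.

For linear regression, Zhang, Wainwright and Jordan \cite{ZWJ} bound the prediction error of the
thresholded Lasso by $\sigma^2s\ln n/(\gamma^2N)$, where $\gamma$ is the restricted eigenvalue,
provided that the largest $2s$-sparse eigenvalue is at most one. Assuming
$\mathbf{NP}\not\subset\mathbf{P/poly}$, they give a fixed design on which no polynomial-time
$s$-sparse estimator improves this by more than $s^\delta$; see also \cite{GVV}. Evidence of hardness
for dense estimators under Gaussian design was obtained in \cite{BDT,KKMR}.

We determine the whole trade-off between sparsity and prediction risk. Leaving the precise conditions
to the body of the paper, our results are as follows.
\begin{itemize}
\item One additional SMD stage, followed by randomized rounding, gives for every $k\ge s$ a
$k$-sparse solution with expected suboptimality of order
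\begin{equation}\label{rate}
\Big(1+\frac{Ls}{\kappa k}\Big)\tau .
\end{equation}
This includes $k=s$, where it improves the previous bound by the factor $s$.
\item No method based on stochastic gradients does better than \eqref{rate}, even with dense search
points and unlimited computation. This remains true as $N\to\infty$ in a fixed dimension. Thus an
$s$-sparse output costs exactly one factor $L/\kappa$, and sparsity is free if and only if
$k\gtrsim sL/\kappa$.
\item The bound $(sL/\kappa)\tau$ for the hard-thresholded solution $\wh y_N$ is tight.
\item In Gaussian linear regression, \eqref{rate} is a lower bound, up to logarithmic factors, for
statistical query algorithms when $N\lesssim s^2$.
\end{itemize}
The first two results also cover group sparsity and low rank matrices.

Section~\ref{sec:alg} describes the setting and the algorithm. Lower bounds are stated in
Section~\ref{sec:low}, and Section~\ref{sec:appl} treats regression. All proofs are in the appendix.

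\section{Sparse solutions with small objective value}\label{sec:alg}
\subsection{Problem statement}
\paragraph{Sparsity structure.} Let $n\ge3$. With each point $x$ of a Euclidean space $E$ we
associate \emph{magnitudes} $\sigma_1(x)\ge\dots\ge\sigma_n(x)\ge0$ in one of three ways.
\begin{enumerate}
\item Usual sparsity: $E=\bR^n$, and the magnitudes are the absolute values of the entries.
\item Group sparsity: $E$ is a product of $n$ Euclidean spaces, and the magnitudes are the norms of
the $n$ components.
\item Low rank: $E=\bR^{p\times n}$, $p\ge n$, with the Frobenius inner product, and the magnitudes
are the singular values.
\end{enumerate}
We put $\|x\|=\sum_j\sigma_j(x)$. The conjugate norm is $\|x\|_*=\sigma_1(x)$, and
$\|x\|_*\le\|x\|_2\le\|x\|$. A point is \emph{$k$-sparse} if at most $k$ of its magnitudes are
nonzero. An orthonormal system $a_1,\dots,a_n$ is called a \emph{frame} if the magnitudes of
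$\sum_jt_ja_j$ are the numbers $|t_j|$ for all $t\in\bR^n$. In all three cases, every $x$ equals
$\sum_j\sigma_j(x)a_j$ for some frame.

We fix parameters $0<\kappa\le L\le\nu$, $\varsigma>0$, $R>0$ and an integer $s\ge1$. The domain $X$
is either $E$ or a $\|\cdot\|$-ball of radius at least $R$ centered at the origin.

\paragraph{Assumption [A1].} {\em The function $g$ is convex and differentiable on $X$, its minimizer
$x_*$ is $s$-sparse with $\|x_*\|\le R$, and for all $x,x'\in X$}
\[
\|\nabla g(x)-\nabla g(x')\|_*\le L\|x-x'\|,\qquad g(x)-g_*\ge\tfrac\kappa2\|x-x_*\|_2^2 .
\]
\paragraph{Assumption [A2].} {\em For all $x\in X$ the error
$\zeta(x,\omega)=\nabla G(x,\omega)-\nabla g(x)$ has zero mean, and}
\[
\bE\{\|\zeta(x,\omega)\|_*^2\}\le\nu\,[g(x)-g_*-\la\nabla g(x_*),x-x_*\ra]+\varsigma^2 .
\]
These are the assumptions of \cite{JKT}, with the factors $\varkappa,\varkappa'$ of that paper
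absorbed into $\nu$ and $\varsigma^2$. We denote by $\cX$ the class of problems \eqref{prob} which
satisfy them. A \emph{method} knows $X$ and the parameters. It chooses $N$ search points
sequentially, possibly at random, and at the $i$-th point $x$ it observes $\nabla G(x,\omega_i)$,
where the $\omega_i$ are i.i.d. It has no other information about the problem. The prediction risk of
its output $y$ is
\[
\risk(y|\cX)=\sup_{\cX}\big[\bE\{g(y)\}-g_*\big].
\]
The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ stands for $a\le Cb$.

\paragraph{Proximal setup.} Let $\vartheta:E\to\bR$ be continuously differentiable, strongly convex
with modulus 1 with respect to $\|\cdot\|$, and such that $0\le\vartheta(x)\le\Theta\|x\|^2$.
Necessarily $\Theta\ge\frac12$, and for the three structures one can take $\Theta\lesssim\ln n$
\cite{NN}. For usual sparsity, $\vartheta$ is a multiple of $\|x\|_{1+1/\ln n}^2$. We write
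\[
V_y(x,z)=\vartheta(z-y)-\vartheta(x-y)-\la\nabla\vartheta(x-y),z-x\ra .
\]
We use one result of \cite{JKT}, namely its Theorem 2.1. For $N\ge C\Theta s\nu/\kappa$, SMD-SR
started at the origin returns $\wh x_N\in X$ and an $s$-sparse $\wh y_N\in X$ such that, on $\cX$,
\begin{equation}\label{pilot}
\frac\kappa8\,\bE\{\|\wh y_N-x_*\|_2^2\}\le\bE\{g(\wh x_N)\}-g_*\lesssim
\frac{\kappa R^2}{s}\exp\Big\{-\frac{c\kappa N}{\Theta s\nu}\Big\}+\frac{\Theta s\varsigma^2}{\kappa N}.
\end{equation}

\subsection{Unbiased rounding}
Hard thresholding changes many entries at once, and their effects on $g$ may all have the same sign.
We replace it with a martingale which changes two magnitudes at a time.

Let $x=\sum_j\sigma_ja_j$, where $\sigma_j=\sigma_j(x)$ and $(a_j)$ is a frame. If $x$ is $k$-sparse,
put $\round_k(x)=x$. Otherwise, let $\theta>0$ solve
\begin{equation}\label{theta}
\sum_j\min\{\sigma_j,\theta\}=k\theta .
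\end{equation}
Start with $t_j=\sigma_j$. As long as there are indices $i\ne j$ with $t_i,t_j\in(0,\theta)$, replace
$(t_i,t_j)$ with $(t_i+\gamma,t_j-\gamma)$. Here $\gamma$ is a zero-mean random variable supported on
the two extreme values which keep both coordinates in $[0,\theta]$. On termination, put
$\round_k(x)=\sum_jt_ja_j$. This is pivotal sampling \cite{DT,Sri} with the inclusion probabilities
of \cite{FC}. Its variance turns out to be
\begin{equation}\label{W}
W_k(x)=\max_{\theta\ge0}\Big\{\sum_{j=1}^n\big[\theta^2-(\theta-\sigma_j(x))_+^2\big]-k\theta^2\Big\}.
\end{equation}

\begin{lemma}\label{lem:round}
{\rm(i)} $W_k$ is nonnegative and vanishes at $k$-sparse points, and $W_k+\|\cdot\|_2^2$ is convex.

\noindent{\rm(ii)} $W_k\le\frac skW_s$ for $k\ge s$.

\noindent{\rm(iii)} For $x\in X$, the point $y=\round_k(x)$ is $k$-sparse and belongs to $X$. It
satisfies $\bE\{y\}=x$, $\bE\{\|y-x\|_2^2\}=W_k(x)$, and
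\begin{equation}\label{roundg}
\bE\{g(y)\}\le g(x)+LW_k(x).
\end{equation}
\end{lemma}
The function $W_k+\|\cdot\|_2^2$ is the square of the $k$-support norm of \cite{AFS} (see \cite{MPS}
for matrices). Related relaxations of sparse ridge regression, with randomized rounding, appear in
\cite{PWE}. What matters for us in \eqref{roundg} is that the \emph{Euclidean} variance is multiplied
by the smoothness constant in the norm $\|\cdot\|$.

\subsection{The algorithm}
It is not enough to round an accurate solution. For $s=1$ and $x=(A,\delta,0,\dots,0)$ with
$A,\delta>0$ we have $W_1(x)=2A\delta$. This is linear in the error $\delta$ and grows with the signal
amplitude $A$. We therefore use the oracle once more, to look for a point at which both $g-g_*$ and
$W_s$ are small. The penalty $W_s$ is not convex, but it becomes convex when a proximal term is added.
If this term is centered at the output of SMD-SR, it costs no more than the error already present.

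\paragraph{Algorithm 1.}
\begin{enumerate}
\item \underline{Pilot phase.} Run SMD-SR with $\lfloor N/2\rfloor$ oracle calls, and let $\bar y$ be
its $s$-sparse output.
\item \underline{Penalized stage.} Set $m=\lceil N/2\rceil$, $\beta=\kappa m/(\Theta s)$,
$x_0=\bar y$, and
\[
h(x)=\kappa\big[W_s(x)+\|x-\bar y\|_2^2\big].
\]
Using fresh observations, compute
\begin{equation}\label{smd}
x_i=\mathop{\mathrm{argmin}}_{z\in X}\big\{\la\nabla G(x_{i-1},\omega_i),z\ra+h(z)
+\beta V_{\bar y}(x_{i-1},z)\big\},\qquad i=1,\dots,m,
\end{equation}
and put $\bar x=\frac1m\sum_{i=1}^mx_i$.
\item \underline{Output.} For any desired $k\ge s$, return $y_{N,k}=\round_k(\bar x)$.
\end{enumerate}
By Lemma~\ref{lem:round}(i), the problems in \eqref{smd} are convex. The next statement applies to an
arbitrary pilot.

\begin{proposition}\label{pr:stage}
Let $\bar y\in X$ be $s$-sparse, independent of the observations used in \eqref{smd}, and such that
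$\bE\{\|\bar y-x_*\|_2^2\}\le\delta^2$. If $m\ge2\Theta s\nu/\kappa$, then
\begin{equation}\label{stage}
\bE\big\{\tfrac12[g(\bar x)-g_*]+\kappa W_s(\bar x)\big\}\le
\varepsilon:=\tfrac72\kappa\delta^2+\frac{\Theta s\varsigma^2}{\kappa m}.
\end{equation}
\end{proposition}

\begin{theorem}\label{th:up}
Let $N\ge C\Theta s\nu/\kappa$, and let
\[
\tau_N=\frac{\kappa R^2}{s}\exp\Big\{-\frac{c\kappa N}{\Theta s\nu}\Big\}
+\frac{\Theta s\varsigma^2}{\kappa N}
\]
with suitable absolute constants $c,C$. For every $k\ge s$ the point $y_{N,k}\in X$ is $k$-sparse, and
\[
\risk(y_{N,k}|\cX)\lesssim\Big(1+\frac{Ls}{\kappa k}\Big)\tau_N,\qquad
\sup_\cX\bE\{\|y_{N,k}-x_*\|_2^2\}\lesssim\frac{\tau_N}{\kappa}.
\]
\end{theorem}
\paragraph{Remark.} A single run serves all $k$, and the algorithm does not use $L$. The linear decay
of the initial error, the admissible range of $s$ and the Euclidean recovery bound are those of
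SMD-SR. On the other hand, the proximal step \eqref{smd} is more expensive than that of plain SMD.

\section{Lower bounds}\label{sec:low}
\subsection{Arbitrary methods}
\begin{theorem}\label{th:low}
Consider any of the three structures, and let $d=\dim E$. Let $k\ge s$ and
$\Lambda=\ln\frac{n}{4ek}\ge1$. Assume that
\begin{equation}\label{cond}
N\ge\Lambda\max\Big\{1,\frac{\varsigma^2s^2}{\kappa^2R^2}\Big\},\qquad
8\min\Big\{N,\frac{L^2d^5}{\kappa^2}\Big\}\le e^{s\Lambda/8}.
\end{equation}
Then every method which makes $N$ oracle calls and returns a $k$-sparse point $y$ satisfies
\begin{equation}\label{low}
\risk(y|\cX)\ge2^{-12}\,\frac{\varsigma^2s\Lambda}{\kappa N}\Big(1+\frac{Ls}{\kappa k}\Big).
\end{equation}
\end{theorem}
\paragraph{Remarks.} Suppose that $n\ge(4ek)^2$, so that $\Lambda\ge\frac12\ln n$. The second
condition in \eqref{cond} then holds for \emph{all} $N$ as soon as $s\ln n\ge C\ln(Ld/\kappa)$. For
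usual sparsity it suffices that $s\ge128$ and $L/\kappa\le n$. In this regime, once $N$ is large
enough for the second term of $\tau_N$ to dominate, Theorems~\ref{th:up} and~\ref{th:low} give
\[
\inf_{k\text{-sparse }y}\risk(y|\cX)\asymp
\frac{\varsigma^2s\ln n}{\kappa N}\Big(1+\frac{Ls}{\kappa k}\Big).
\]
In the problems used in the proof, $G(\cdot,\omega)$ is smooth and strongly convex and the noise does
not depend on $x$. Hence none of these stronger assumptions would remove the price.

The construction is as follows. The nonzero entries of $x_*$ lie just below the level at which the
curvature $\kappa$ would reveal them. We add a convex penalty with curvature of order $L$ which is
large at all $k$-sparse points, and then lower it to zero at $x_*$. A given search point sees this
modification for only an exponentially small fraction of the possible supports, and when it does, the
noise hides most of what it sees.

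\subsection{Hard thresholding}
Consider usual sparsity. Let $b$ divide both $s$ and $n$, and split the coordinates into consecutive
blocks of length $b$.

\begin{theorem}\label{th:hard}
Let $\Lambda=\ln\frac n{4es}\ge1$. Assume the first condition in \eqref{cond}, and let
$8\min\{N,L^2n^5/\kappa^2\}\le e^{s\Lambda/(8b)}$. There is a family $\cX_b\subset\cX$ of problems,
with $\nabla g(x_*)=0$ and $x_*$ supported on $s/b$ blocks, for which the following holds.

\noindent{\rm(i)} Every method whose output $y$ on $\cX_b$ is supported on at most $s/b$ blocks
satisfies
\[
\risk(y|\cX_b)\ge2^{-12}\,\frac{\varsigma^2s\Lambda}{\kappa N}\cdot b\Big(\frac L\kappa-1\Big).
\]
{\rm(ii)} This bound applies to the output $\wh y_N$ of SMD-SR started at the origin, for any
stepsizes and stage lengths, if ties in the thresholding are resolved in favor of smaller indices.
\end{theorem}
\paragraph{Remarks.} Let $n\ge(4es)^2$, $2\le L/\kappa\le n$ and $b=s/128$. For all large $N$ the
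risk of $\wh y_N$ is then at least $c(sL/\kappa)\tau$. This matches the upper bound mentioned in the
introduction, and exceeds the risk of $y_{N,s}$ by a factor of order $s$.

The analysis in \cite{JKT} allows abstract sparsity structures. Unions of blocks, weighted by their
cardinality and equipped with the $\ell_1$-norm, form one of them. For this structure part (i)
applies to \emph{every} method with $s$-sparse output. So the Euclidean projection of \cite{JKT}
cannot be improved at that level of generality. The gain in Theorem~\ref{th:up} relies on the
possibility of exchanging mass between any two magnitudes.

\section{Applications}\label{sec:appl}
\subsection{Generalized linear regression}
For any of the three structures, consider i.i.d.\ observations $(\phi_i,\eta_i)$ of the model
\begin{equation}\label{glr}
\eta=\mathfrak u(\la\phi,x_*\ra)+\sigma\xi .
\end{equation}
Here $x_*$ is $s$-sparse with $\|x_*\|\le R$, and $\xi$ is independent of $\phi$, with zero mean and
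variance at most one. The activation $\mathfrak u$ is known, and its difference quotients lie in
$[\underline\ell,\overline\ell]\subset(0,\infty)$. Put $\|z\|_\Sigma^2=\bE\{\la\phi,z\ra^2\}$, and
assume that for all $z\in E$
\begin{equation}\label{design}
\kappa_\Sigma\|z\|_2^2\le\|z\|_\Sigma^2\le\upsilon\|z\|^2,\qquad
\bE\{\|\phi\|_*^2\}\le M,\qquad
\bE\{\|\phi\|_*^2\la\phi,z\ra^2\}\le M\|z\|_\Sigma^2 ,
\end{equation}
where we may take $\upsilon\le M$. For usual sparsity, $\upsilon=\max_j\Sigma_{jj}$. One can take
$M=B^2$ when $\|\phi\|_\infty\le B$, and $M\lesssim\upsilon\ln n$ when $\phi\sim\cN(0,\Sigma)$. As in
\cite[Section 3.1]{JKT}, we use the oracle $\nabla G(x,\omega)=\phi\,[\mathfrak u(\la\phi,x\ra)-\eta]$.
For linear activation, $g(x)-g_*=\frac12\|x-x_*\|_\Sigma^2$.

\begin{proposition}\label{pr:glr}
Let $N_0=\overline\ell^{\,2}Ms\ln n/(\underline\ell^2\kappa_\Sigma)$ and $N\ge CN_0$. For every
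$k\ge s$,
\[
\bE\{g(y_{N,k})\}-g_*\lesssim
\Big(1+\frac{\overline\ell\,\upsilon s}{\underline\ell\,\kappa_\Sigma k}\Big)
\Big[\frac{\underline\ell\,\kappa_\Sigma R^2}{s}\,e^{-cN/N_0}
+\frac{M\sigma^2s\ln n}{\underline\ell\,\kappa_\Sigma N}\Big].
\]
\end{proposition}
For instance, let $\mathfrak u(t)=t$ and $\Sigma=\frac12(I+\one\one^T)$, where $\one$ is the all-ones
vector. The largest $s$-sparse eigenvalue of $\Sigma$ is $(s+1)/2$. Nevertheless, the $s$-sparse
predictor $y_{N,s}$ obeys the same bound as the dense one, up to an absolute constant.

\subsection{A lower bound for Gaussian linear regression}
Now let $\mathfrak u(t)=t$, $\phi\sim\cN(0,\Sigma)$ in $\bR^n$ and $\xi\sim\cN(0,1)$.
Theorem~\ref{th:low} does not apply to this narrower class. Indeed, best subset selection attains the
prediction error $\sigma^2s\ln n/N$ whatever $\Sigma$ is (cf.\ \cite{RWY}), though it is not known to
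be efficiently computable. We show that the trade-off reappears for statistical query algorithms
\cite{FGRVX}. Such an algorithm submits functions $f(\phi,\eta)\in[0,1]$. The oracle
$\mathrm{VSTAT}(N)$ returns $p=\bE\{f\}$ with an arbitrary error of at most
$\max\{1/N,\sqrt{p(1-p)/N}\}$, which is the accuracy afforded by $N$ observations.

\begin{theorem}\label{th:sq}
Let $0<\kappa\le1$ and $\sigma>0$, and let the integers $k\ge s$, $r\ge3$, $n$ and $N$ satisfy
\[
n\ge\max\{2s^2,32k\},\qquad \frac s\kappa\le N\le\frac{s^2}{8r^2}.
\]
Consider a randomized algorithm which makes at most $(n/(2s))^{r-2}$ queries to $\mathrm{VSTAT}(N)$
and returns a $k$-sparse $y$. There exist $\Sigma\succeq\kappa I$ with $\max_j\Sigma_{jj}\le2$, an
$s$-sparse $x_*$ with $\|x_*\|_1\le\sigma s$, and admissible oracle answers such that, with
probability at least $3/4$,
\[
\|y-x_*\|_\Sigma^2\ge\frac{\sigma^2s}{96\,r\kappa N}\Big(1+\frac s{\kappa k}\Big).
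\]
\end{theorem}
\paragraph{Remark.} For fixed $r$ and $Cs\ln^3n/\kappa\le N\le s^2/(8r^2)$,
Proposition~\ref{pr:glr} attains this bound from $N$ observations, up to a factor $\ln^2n$. In units
of $\sigma^2s/N$, and ignoring logarithms, we thus see three levels of prediction error: $1$ for
exhaustive search, $\kappa^{-1}$ for outputs with $k\ge s/\kappa$ entries, and $\kappa^{-2}$ for
outputs with $O(s)$ entries. The theorem concerns statistical query algorithms only; for general
polynomial-time estimators it is evidence and not a proof. The use of a negative spike in $\Sigma$
comes from \cite{BDT,KKMR}. We add a factor common to all regressors, which is easy to fit with a
dense vector and costly to fit with a sparse one.

\appendix
\section{Proofs}
\subsection{Proof of Lemma \ref{lem:round}}
Write $\sigma_j=\sigma_j(x)$ and $\psi(\theta)=\sum_j[\theta^2-(\theta-\sigma_j)_+^2]$. Then
$\psi(0)=0$ and $\psi'(\theta)=2\sum_j\min\{\sigma_j,\theta\}$, so $\psi$ is convex on $[0,\infty)$.

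\step1 Taking $\theta=0$ in \eqref{W} gives $W_k\ge0$. Each term of $\psi$ is at most $\theta^2$ and
vanishes if $\sigma_j=0$. Hence $W_k(x)=0$ for $k$-sparse $x$. Next,
\[
\psi(\theta)+\|x\|_2^2=2\theta\|x\|+\sum_j(\sigma_j-\theta)_+^2 ,
\]
and the last sum is the squared Euclidean distance from $x$ to the convex set $\{u:\|u\|_*\le\theta\}$.
So $W_k+\|\cdot\|_2^2$ is a maximum of convex functions, which proves (i).

For $q=k/s\ge1$, convexity gives $\psi(q\theta)\ge q\psi(\theta)$. Therefore
\[
W_s(x)\ge\psi(q\theta)-sq^2\theta^2\ge q[\psi(\theta)-k\theta^2]\qquad\text{for all }\theta\ge0,
\]
and (ii) follows.

\step2 For (iii) we may assume that $x$ is not $k$-sparse. The function
$\theta\mapsto\sum_j\min\{\sigma_j/\theta,1\}$ is continuous and nonincreasing, exceeds $k$ near zero
and tends to zero at infinity. Thus \eqref{theta} has a root $\theta>0$, and by the formula for
$\psi'$ this root is a maximizer in \eqref{W}. Substituting
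$k\theta^2=\theta\sum_j\min\{\sigma_j,\theta\}$ we obtain
\begin{equation}\label{Wvar}
W_k(x)=\sum_{j:\,\sigma_j<\theta}\sigma_j(\theta-\sigma_j).
\end{equation}
Each exchange moves at least one coordinate out of $(0,\theta)$ for good, so there are at most $n$
exchanges. They preserve the identity $\sum_j\min\{t_j,\theta\}=k\theta$, which excludes the
possibility that exactly one coordinate lies in $(0,\theta)$. On termination none does, and the same
identity shows that exactly $k$ coordinates are nonzero. The exchanges also preserve $\sum_jt_j$.
Hence all intermediate points $x=z_0,z_1,\dots,z_n=y$ have the same norm $\|\cdot\|$ and belong to
$X$ (we keep the sequence constant after termination).

The sequence $(z_l)$ is a martingale. A coordinate with $\sigma_j\ge\theta$ is never changed, and one
with $\sigma_j<\theta$ ends in $\{0,\theta\}$ with mean $\sigma_j$. By \eqref{Wvar},
$\bE\{\|y-x\|_2^2\}=W_k(x)$. Every increment has the form $\gamma(a_i-a_j)$, so that
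$\|z_l-z_{l-1}\|^2=2\|z_l-z_{l-1}\|_2^2$. By smoothness of $g$ and orthogonality of martingale
increments,
\[
\bE\{g(y)\}-g(x)\le\frac L2\sum_l\bE\{\|z_l-z_{l-1}\|^2\}
=L\sum_l\bE\{\|z_l-z_{l-1}\|_2^2\}=LW_k(x).
\]
\qed

\subsection{Proofs of Proposition \ref{pr:stage} and Theorem \ref{th:up}}
\step1 We condition on $\bar y$ and write $V=V_{\bar y}$, $\zeta_i=\zeta(x_{i-1},\omega_i)$ and
$\Delta_i=g(x_i)-g_*$. We start with the standard composite SMD estimate (cf.\
\cite[Proposition A.1]{JKT}). Since $h$ is convex, the optimality condition in \eqref{smd} gives
\[
\la\nabla G(x_{i-1},\omega_i),x_i-x_*\ra+h(x_i)-h(x_*)\le
\beta[V(x_{i-1},x_*)-V(x_i,x_*)]-\tfrac\beta2\|x_i-x_{i-1}\|^2 .
\]
Convexity and smoothness of $g$ give
$\Delta_i\le\la\nabla g(x_{i-1}),x_i-x_*\ra+\frac L2\|x_i-x_{i-1}\|^2$. We have $\beta\ge2\nu\ge2L$,
and $\la\zeta_i,x_{i-1}-x_i\ra\le\frac\beta4\|x_i-x_{i-1}\|^2+\beta^{-1}\|\zeta_i\|_*^2$. Therefore
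\begin{equation}\label{one}
\Delta_i+h(x_i)\le h(x_*)+\beta[V(x_{i-1},x_*)-V(x_i,x_*)]
+\la\zeta_i,x_*-x_{i-1}\ra+\beta^{-1}\|\zeta_i\|_*^2 .
\end{equation}
By [A2], smoothness, and the inequality $\la\nabla g(x_*),x-x_*\ra\ge0$ on $X$,
\[
\bE\{\|\zeta_1\|_*^2\}\le\tfrac12\nu L\|\bar y-x_*\|^2+\varsigma^2,\qquad
\bE\{\|\zeta_i\|_*^2\}\le\nu\bE\{\Delta_{i-1}\}+\varsigma^2\quad(i\ge2).
\]
By induction on $i$, all terms in \eqref{one} are integrable, and the inner product has zero mean. We
sum over $i$ and use $\nu/\beta\le\frac12$ and $V(x_0,x_*)\le\Theta\|\bar y-x_*\|^2$ to get
\[
\frac1m\sum_{i=1}^m\bE\{\tfrac12\Delta_i+h(x_i)\}\le
h(x_*)+\frac{\beta\Theta+L/4}{m}\|\bar y-x_*\|^2+\frac{\varsigma^2}\beta .
\]
Since $W_s(x_*)=0$, we have $h(x_*)=\kappa\|\bar y-x_*\|_2^2$. Further, $L\le\beta/2\le\beta\Theta$,
and $\|\bar y-x_*\|^2\le2s\|\bar y-x_*\|_2^2$ because $\bar y-x_*$ is $2s$-sparse. So the right-hand
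side is at most $\frac72\kappa\|\bar y-x_*\|_2^2+\Theta s\varsigma^2/(\kappa m)$. To obtain
\eqref{stage}, apply Jensen's inequality to the convex function $\frac12g+h$, use $h\ge\kappa W_s$,
and integrate over $\bar y$.

\step2 By \eqref{stage}, $\bE\{g(\bar x)\}-g_*\le2\varepsilon$ and
$\bE\{W_s(\bar x)\}\le\varepsilon/\kappa$. Lemma~\ref{lem:round} and quadratic growth yield
\begin{align*}
\bE\{g(y_{N,k})\}-g_*&\le\bE\{g(\bar x)\}-g_*+\frac{Ls}k\bE\{W_s(\bar x)\}
\le\Big(2+\frac{Ls}{\kappa k}\Big)\varepsilon,\\
\bE\{\|y_{N,k}-x_*\|_2^2\}&=\bE\{\|\bar x-x_*\|_2^2\}+\bE\{W_k(\bar x)\}\le5\varepsilon/\kappa .
\end{align*}
Finally, \eqref{pilot} with $\lfloor N/2\rfloor$ in place of $N$ gives $\varepsilon\lesssim\tau_N$.\qed

\subsection{Proof of Theorem \ref{th:low}}
\step1 {\em The family of problems.} Choose $s$ disjoint subsets of $\{1,\dots,n\}$, each of size
$\lfloor n/s\rfloor\ge n/(2s)$. Let $S$ consist of one element of each, drawn uniformly and
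independently. We write $\bE_S$ for the average over $S$. Fix a frame $(a_j)$ and put
\[
\alpha=\sqrt{\frac\Lambda{4N}},\qquad\lambda=\frac{\varsigma\alpha}{4\kappa},\qquad
x_S=\lambda\sum_{j\in S}a_j,\qquad a=\sum_{j=1}^na_j .
\]
By \eqref{cond}, $\alpha\le\frac12$ and $\|x_S\|=s\lambda\le R$. The sum of the $k$ largest magnitudes
is a norm, so the sets
\[
K_0=\Big\{x\in E:\ \sum_{j=1}^k\sigma_j(x)\le\frac{s\lambda}2\Big\},\qquad
K_S=\mathrm{conv}(K_0\cup\{x_S\})
\]
are convex and compact. Both lie in the Euclidean ball of radius $\frac12\sqrt n\,s\lambda$ centered
at the origin. Let $\Pi_0$ and $\Pi_S$ be the Euclidean projections onto them, and let $\dist$ denote
Euclidean distance. Define
\[
p_S(x)=\frac{L-\kappa}4\Big[\dist^2(x,K_S)+\frac1k\big(\la a,x\ra-s\lambda\big)^2\Big],
\]
and define $p_0$ in the same way with $K_0$ in place of $K_S$. These functions are convex. The
gradient of $\frac12\dist^2(\cdot,K_S)$ is $I-\Pi_S$, which is nonexpansive in $\|\cdot\|_2$, and
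$\|a\|_*=1$. Hence $\nabla p_S$ is $(L-\kappa)$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_*$.

As in \cite{ABRW}, we encode $S$ in the biases of random signs. Let $\omega=(\epsilon,\xi)$, where
$\xi$ is a standard Gaussian vector in $E$ and $\epsilon_1,\dots,\epsilon_n\in\{\pm1\}$. All of them
are independent, with $\bE\{\epsilon_j\}=\alpha$ for $j\in S$ and $\bE\{\epsilon_j\}=0$ otherwise. Put
\begin{equation}\label{G}
G_S(x,\omega)=p_S(x)+\frac\kappa2\|x\|_2^2
-\Big\la\frac\varsigma4\sum_j\epsilon_ja_j+\frac\varsigma{2\sqrt d}\,\xi,\,x\Big\ra .
\end{equation}
Since $p_S\ge0$ and $p_S(x_S)=0$, the expected objective $g_S$ is minimized at $x_S$, and
\begin{equation}\label{gS}
g_S(x)-g_S(x_S)=p_S(x)+\tfrac\kappa2\|x-x_S\|_2^2 .
\end{equation}
Thus [A1] holds. The centered sign part of the noise has $\|\cdot\|_*$-norm at most $\varsigma/2$, and
the Gaussian part has mean squared Euclidean norm $\varsigma^2/4$. So
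$\bE\{\|\zeta\|_*^2\}\le\varsigma^2$, and [A2] holds.

\step2 {\em A point sees few supports.} Let $\cD=\{w\in[0,1]^n:\sum_jw_j\le k\}$, and write
$w(S)=\sum_{j\in S}w_j$. For fixed $w\in\cD$, $w(S)$ is a sum of independent $[0,1]$-valued variables
whose total mean is at most $2ks/n$. The Chernoff bound with $e^t=n/(4k)$ gives
\begin{equation}\label{chern}
\Prob_S\{w(S)>s/2\}\le\exp\Big\{\frac{2ks}ne^t-\frac{ts}2\Big\}=e^{-s\Lambda/2}.
\end{equation}
Given $x\in E$, put $u=x-\Pi_0x$ and
\[
w^x_j=\frac{|\la u,a_j\ra|}{\max\{\|u\|_*,\|u\|/k\}},
\]
with $w^x=0$ if $u=0$. Since $\|a_j\|=1$ and $\|\sum_j\pm a_j\|_*=1$, we have $w^x\in\cD$. We say that
\emph{$x$ sees $S$} if $w^x(S)>s/2$.

The set $K_0$ contains the balls $\{\|z\|\le s\lambda/2\}$ and $\{\|z\|_*\le s\lambda/(2k)\}$. So if
$x$ does not see $S$, then
\[
\la u,x_S\ra\le\frac{s\lambda}2\max\{\|u\|_*,\|u\|/k\}\le\max_{z\in K_0}\la u,z\ra=\la u,\Pi_0x\ra .
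\]
In that case $\la u,z-\Pi_0x\ra\le0$ for all $z\in K_S$, that is, $\Pi_Sx=\Pi_0x$. We conclude that
\begin{equation}\label{same}
p_S(x)=p_0(x)\ \text{ and }\ \nabla p_S(x)=\nabla p_0(x)\quad\text{unless $x$ sees $S$}.
\end{equation}
For every $x$ we also have
\begin{equation}\label{diff}
\|\nabla p_S(x)-\nabla p_0(x)\|_2=\tfrac12(L-\kappa)\|\Pi_Sx-\Pi_0x\|_2\le\tfrac12L\sqrt n\,s\lambda .
\end{equation}

\step3 {\em Most sparse points are bad.} Let $y$ be $k$-sparse. Then
\[
\la a,y\ra\le\|y\|=\sum_{j=1}^k\sigma_j(y)\le\frac{s\lambda}2+\sqrt k\,\dist(y,K_0).
\]
So the two numbers $\dist(y,K_0)$ and $(s\lambda-\la a,y\ra)/\sqrt k$ add up to at least
$s\lambda/(2\sqrt k)$, and
\[
p_0(y)\ge\frac{(L-\kappa)s^2\lambda^2}{32k}.
\]
Let $Q$ be the orthoprojector of $E$ onto the coordinates, or the groups, in the support of $y$. In
the matrix case, let $Q$ be left multiplication by the orthoprojector onto the column space of $y$.
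Put $\widetilde w^y_j=\|Qa_j\|_2^2$. In each case $Qy=y$, $\widetilde w^y\in\cD$, and the vectors
$(I-Q)a_j$ are mutually orthogonal. For matrices this holds because $a_j=u_jv_j^T$ with orthonormal
systems $(u_j)$ and $(v_j)$. Hence
\[
\|y-x_S\|_2^2\ge\|(I-Q)x_S\|_2^2=\lambda^2\big(s-\widetilde w^y(S)\big).
\]
If $w^y(S)\le s/2$ and $\widetilde w^y(S)\le s/2$, then \eqref{gS} and \eqref{same} give
\begin{equation}\label{bad}
g_S(y)-g_S(x_S)\ge\frac{(L-\kappa)s^2\lambda^2}{32k}+\frac{\kappa s\lambda^2}4
\ge\frac{\kappa s\lambda^2}{32}\Big(1+\frac{Ls}{\kappa k}\Big).
\end{equation}

\step4 {\em An auxiliary oracle.} Fix a method. Its \emph{transcript} consists of its internal
randomness, the $N$ sign vectors $\epsilon^1,\dots,\epsilon^N$ and the $N$ oracle answers. Let $P_S$
be the law of the transcript for the oracle \eqref{G}. Let $P_S'$ be its law when $p_S$ is replaced
with $p_0$ in \eqref{G} and the law of $\omega$ is unchanged. Let $P_0$ be its law when, in addition,
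all signs are symmetric. The density of $P_S'$ with respect to $P_0$ is
\[
Z_S=\prod_{i=1}^N\prod_{j\in S}(1+\alpha\epsilon^i_j),\qquad
\bE_{P_0}\{Z_S^2\}=(1+\alpha^2)^{sN}\le e^{s\Lambda/4}.
\]
Let $w$ be any $\cD$-valued function of the transcript. Since $P_0$ does not depend on $S$, the
Cauchy--Schwarz inequality and \eqref{chern} give
\begin{equation}\label{rare}
\bE_SP_S'\{w(S)>s/2\}\le\Big(e^{s\Lambda/4}\,\bE_SP_0\{w(S)>s/2\}\Big)^{1/2}\le q:=e^{-s\Lambda/8}.
\end{equation}
By \eqref{cond}, $q\le\frac18$. Let $y$ be the output of the method. Applying \eqref{rare} to $w^y$
and $\widetilde w^y$, we get
\begin{equation}\label{aux}
\bE_SP_S'\{\text{\eqref{bad} holds}\}\ge\tfrac34 .
\end{equation}

\step5 {\em The two oracles are hard to tell apart.} We claim that the total variation distance
satisfies $\bE_S\mathrm{TV}(P_S,P_S')\le\frac18$. By \eqref{cond}, either $Nq\le\frac18$ or
$qL^2d^5/\kappa^2\le\frac18$.

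In the first case, run the method against both oracles with the same randomness. By \eqref{same} the
two runs coincide unless a search point of the auxiliary run sees $S$. By \eqref{rare}, this event has
average probability at most $Nq\le\frac18$.

In the second case we use the Gaussian part of the noise. Given the past and the current sign vector,
the answer at a search point $x$ is Gaussian with covariance $\frac{\varsigma^2}{4d}I$ under both
laws, and the two means differ by $\nabla p_S(x)-\nabla p_0(x)$. The chain rule for the
Kullback--Leibler divergence, together with \eqref{same}, \eqref{diff} and \eqref{rare}, gives
\[
\bE_S\mathrm{KL}(P_S'\|P_S)\le Nq\cdot\frac{2d}{\varsigma^2}\cdot\frac{L^2ns^2\lambda^2}4
=\frac{qL^2dns^2\Lambda}{128\kappa^2}\le\frac{qL^2d^5}{128\kappa^2}\le2^{-10},
\]
because $s,\Lambda\le n\le d$. The claim follows from the Pinsker and Jensen inequalities.

With \eqref{aux}, this shows that \eqref{bad} holds with $P_S$-probability at least $\frac12$ for some
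$S$. Since $\lambda^2=\varsigma^2\Lambda/(64\kappa^2N)$, we arrive at \eqref{low}.\qed

\subsection{Proof of Theorem \ref{th:hard}}
\step1 Let $\widetilde G_S,\widetilde g_S,\widetilde p_S,\widetilde x_S$ be the objects built in the
previous proof on the whole space $\bR^{n/b}$, with the standard basis as the frame, the same $\kappa$
and $N$, and
\[
\widetilde s=\widetilde k=s/b,\qquad\widetilde L=\kappa+b(L-\kappa),\qquad
\widetilde\varsigma=\sqrt b\,\varsigma,\qquad\widetilde R=R/\sqrt b .
\]
The value of $\Lambda$ is unchanged. We have $\widetilde\varsigma\,\widetilde s/\widetilde R=\varsigma s/R$
and $\widetilde L^2(n/b)^5\le L^2n^5$, so \eqref{cond} holds for these parameters.

Let $U$ be the $n\times(n/b)$ matrix whose columns are the indicators of the blocks divided by
$\sqrt b$. Then $U^TU=I$, and
\[
\|U^Tx\|_1\le b^{-1/2}\|x\|_1,\qquad\|Uz\|_\infty=b^{-1/2}\|z\|_\infty,\qquad\|Uz\|_1=b^{1/2}\|z\|_1 .
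\]
The family $\cX_b$ is given by
\[
G_S(x,\omega)=\widetilde G_S(U^Tx,\omega)+\tfrac\kappa2\|x-UU^Tx\|_2^2 .
\]
Its expected objective is minimized over $\bR^n$ at the $s$-sparse point $x_*=U\widetilde x_S$, with
$\|x_*\|_1\le R$, and
\[
g_S(x)-g_*=\widetilde p_S(U^Tx)+\tfrac\kappa2\|x-x_*\|_2^2
\ge\widetilde g_S(U^Tx)-\widetilde g_S(\widetilde x_S).
\]
By the relations for $U$, the $\ell_1$-smoothness constant of $g_S$ is at most
$(\widetilde L-\kappa)/b+\kappa=L$, and $\bE\{\|\zeta\|_\infty^2\}\le\widetilde\varsigma^2/b=\varsigma^2$.
Thus $\cX_b\subset\cX$.

A call to $\nabla G_S$ at $x$ can be simulated by one call to $\nabla\widetilde G_S$ at $U^Tx$. A
method as in (i) therefore yields a method for the reduced problems. It returns $U^Ty$ if this vector
is $(s/b)$-sparse, as it is on $\cX_b$, and returns zero otherwise. The proof of
Theorem~\ref{th:low} gives
\[
\risk(y|\cX_b)\ge2^{-12}\,\frac{\widetilde\varsigma^2\widetilde s\Lambda}{\kappa N}
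\Big(1+\frac{\widetilde L}\kappa\Big)
\ge2^{-12}\,\frac{\varsigma^2s\Lambda}{\kappa N}\cdot b\Big(\frac L\kappa-1\Big).
\]

\step2 We check that on $\cX_b$ every point generated by SMD-SR is constant on blocks. This is true of
the origin. If $x$ is constant on blocks, so is
$\nabla G_S(x,\omega)=U\nabla\widetilde G_S(U^Tx,\omega)$. Both $X$ and $\vartheta$ are invariant
under permutations of coordinates, so the proximal problem is invariant under permutations within
blocks. Its unique solution is therefore constant on blocks. Averaging preserves this property.
Finally, the blocks are consecutive and $b$ divides $s$, so thresholding with the stated rule for
ties retains $s/b$ entire blocks. In particular, $\wh y_N$ satisfies the premise of (i).\qed

\subsection{Proof of Proposition \ref{pr:glr}}
We have $\nabla g(x)=\bE\{\phi[\mathfrak u(\la\phi,x\ra)-\mathfrak u(\la\phi,x_*\ra)]\}$, so $g$ is
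convex and $\nabla g(x_*)=0$. Integrating along the segment $[x_*,x]$ gives
$g(x)-g_*\ge\frac12\underline\ell\|x-x_*\|_\Sigma^2$. Further,
\[
\la z,\nabla g(x)-\nabla g(x')\ra\le\overline\ell\|z\|_\Sigma\|x-x'\|_\Sigma
\le\overline\ell\upsilon\|z\|\,\|x-x'\| .
\]
By \eqref{design} and the Minkowski and Jensen inequalities,
\[
\bE\{\|\zeta(x,\omega)\|_*^2\}^{1/2}\le2\overline\ell\sqrt M\|x-x_*\|_\Sigma+\sigma\sqrt M .
\]
So [A1] and [A2] hold with $\kappa=\underline\ell\kappa_\Sigma$, $L=\overline\ell\upsilon$,
$\nu=16\overline\ell^{\,2}M/\underline\ell$ and $\varsigma^2=2M\sigma^2$. It remains to apply
Theorem~\ref{th:up}.\qed

\subsection{Proof of Theorem \ref{th:sq}}
\step1 {\em The family of problems.} Let $m$ be the largest power of 2 with $sm\le n$. Then
$m\ge n/(2s)\ge s$ and $sm\ge16k$. Identify $sm$ of the coordinates with
$\{1,\dots,s\}\times\mathbb F_m$, and fix distinct $c_1,\dots,c_s\in\mathbb F_m$. We let $S$ range
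over the sets $\{(i,\pi(c_i)):i\le s\}$, where $\pi$ is a polynomial of degree at most $r$ over
$\mathbb F_m$. Since $r<s$, there are $m^{r+1}$ such sets, and two of them share at most $r$ elements.
Each coordinate belongs to at most a fraction $1/m$ of them. Put
\[
\lambda^2=\frac{\sigma^2}{16r\kappa^2N},\qquad v_S=\frac{\one_S}{\sqrt s},\qquad
x_S=\lambda\one_S,\qquad\Sigma_S=I-(1-\kappa)v_Sv_S^T+\frac1k\one\one^T ,
\]
where $\one_S$ is the indicator of $S$. Then $\Sigma_S\succeq\kappa I$, and its diagonal entries are
at most 2. The conditions on $N$ imply $1\le1/\kappa\le s/8$, and hence
$\|x_S\|_1\le\sigma\sqrt{s/\kappa}\le\sigma s$.

Let $y$ be $k$-sparse, with at most $s/2$ nonzero entries in $S$. Then
$\|y-x_S\|_{\Sigma_S}^2\ge\kappa s\lambda^2/2$. Also $(v_S^Ty)^2\le\frac12\|y\|_2^2$, so that, with
$A=\one^Ty$,
\[
\|y-x_S\|_{\Sigma_S}^2\ge\|y\|_2^2-(v_S^Ty)^2+\frac{(A-s\lambda)^2}k
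\ge\frac{A^2/2+(A-s\lambda)^2}k\ge\frac{s^2\lambda^2}{3k}.
\]
Averaging the two bounds, we get
\begin{equation}\label{sqbad}
\|y-x_S\|_{\Sigma_S}^2\ge\frac{\kappa s\lambda^2}6\Big(1+\frac s{\kappa k}\Big)
=\frac{\sigma^2s}{96\,r\kappa N}\Big(1+\frac s{\kappa k}\Big).
\end{equation}

\step2 {\em Correlations.} Let $z\sim\cN(0,I-(1-\kappa)v_Sv_S^T)$ and $\gamma,\xi\sim\cN(0,1)$ be
independent. Put $\bar\sigma^2=\sigma^2+\kappa s\lambda^2$ and $t=(z^Tx_S+\sigma\xi)/\bar\sigma$. An
observation from the model $(\Sigma_S,x_S)$ can be written as
\[
\phi=z+k^{-1/2}\gamma\one,\qquad\eta=\bar\sigma t+k^{-1/2}s\lambda\gamma .
\]
These formulas do not involve $S$. After averaging over $\gamma$, we may therefore regard each query
as a $[0,1]$-valued function of $(z,t)$.

The law of $(z,t)$ is $D_S=\cN(0,I+A_S)$ with $A_S=U_SHU_S^T$. Here $U_S$ has the two orthonormal
columns $(v_S,0)$ and $(0,1)$, and
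\[
H=\begin{pmatrix}\kappa-1&\mu\\ \mu&0\end{pmatrix},\qquad
\mu=\frac{\kappa\lambda\sqrt s}{\bar\sigma},\qquad\mu^2\le\frac s{16rN}\le\frac\kappa{16}.
\]
Both $I+H$ and $I-H$ are positive definite, so the spectrum of $A_S$ lies in $(-1,1)$. Let $Z_S$ be
the density of $D_S$ with respect to $D_0=\cN(0,I)$. Gaussian integration gives
\[
\chi_{SS'}:=\bE_{D_0}\{(Z_S-1)(Z_{S'}-1)\}=\det(I-A_SA_{S'})^{-1/2}-1 .
\]
With $\rho=|S\cap S'|/s$ and $J=U_S^TU_{S'}=\mathrm{diag}(\rho,1)$,
\[
\det(I-A_SA_{S'})=\det(I-HJ)\det(I+HJ)=(1-\mu^2\rho)^2-(1-\kappa)^2\rho^2 .
\]
For $S=S'$ this equals $(\kappa-\mu^2)(2-\kappa-\mu^2)\ge\kappa/4$. For $S\ne S'$ we have
$\rho\le r/s$, so the determinant is at most 1 and at least
$1-2\mu^2\rho-\rho^2\ge1-\frac1{4N}$. Since $(1-u)^{-1/2}\le1+u$ for $u\in[0,\frac12]$,
\begin{equation}\label{chi}
\chi_{SS}\le\frac2{\sqrt\kappa},\qquad0\le\chi_{SS'}\le\frac1{4N}\quad(S\ne S').
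\end{equation}

\step3 {\em Counting.} This step follows \cite{FGRVX}. For a query $f$, put $p_S=\bE_{D_S}\{f\}$ and
$p_0=\bE_{D_0}\{f\}$. Let $\mathcal B$ be the set of those $S$ for which $p_0$ is not an admissible
answer. Suppose that $\mathcal B$ is nonempty; then $0<p_0<1$. For $S\in\mathcal B$,
\[
p_0(1-p_0)\le p_S(1-p_S)+|p_S-p_0|\le2N(p_S-p_0)^2 .
\]
For suitable signs,
$\sum_{S\in\mathcal B}|p_S-p_0|=\bE_{D_0}\{(f-p_0)\sum_{S\in\mathcal B}\pm(Z_S-1)\}$, and the variance
of $f$ under $D_0$ is at most $p_0(1-p_0)$. The Cauchy--Schwarz inequality and \eqref{chi} give
\[
\frac{|\mathcal B|^2}{2N}\le\frac{2|\mathcal B|}{\sqrt\kappa}+\frac{|\mathcal B|^2}{4N},
\qquad\text{whence}\qquad|\mathcal B|\le\frac{8N}{\sqrt\kappa}\le\frac{s^3}8\le\frac{m^3}8 .
\]
Let the oracle answer $p_0$ whenever this is admissible, and $p_S$ otherwise. Fix the internal
randomness of the algorithm, and consider its run in which every answer is $p_0$. This run has at most
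$m^{r-2}$ queries and an output $y$, none of which depend on $S$. It coincides with the actual run for
all but a fraction $\frac18$ of the $m^{r+1}$ sets $S$. By Markov's inequality, the fraction of sets
$S$ which contain more than $s/2$ elements of the support of $y$ is at most $2k/(sm)\le\frac18$. So
\eqref{sqbad} holds for at least three quarters of the sets $S$. Averaging over the internal
randomness completes the proof.\qed

\end{document}
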